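# On the sharp time regularity for uniqueness in certain parabolic quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak solutions of quasi-variational inequalities for the heat operator are studied in dimension $N\ge2$. The constraint set at time $t$ is the dilation of a fixed convex set by $1+\Gamma(u)h(t)$. Here $\Gamma\ge0$ is Lipschitz in the energy norm, and $h\ge0$ is continuous with compact support in the open time interval. For a spatially constant gradient bound, smallness of the data guarantees uniqueness if and only if $h$ has bounded variation. For obstacle constraints with a flat upper obstacle, it does so if and only if $h$ has finite $2$-variation. In both cases the best smallness constant is determined up to a factor that is independent of $h$, for $h$ supported in a fixed compact interval. If the relevant variation is infinite, then for a generic forcing term there is a single functional for which uniqueness fails at every positive coupling strength.

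**Mathematics Subject Classification:** 35K86, 47J20, 49J40, 26A45

**Keywords:** Quasi-variational inequality, gradient constraint, obstacle problem, $p$-variation, non-uniqueness

## 1. Introduction

Quasi-variational inequalities (QVIs) go back to the work of Bensoussan and Lions [1] on impulse control, where the constraint is an obstacle. Bounds on the gradient entered through critical-state models such as that of Prigozhin [13]. Existence can often be obtained by compactness, see [11], but uniqueness fails even in simple examples [8].

For obstacle maps that are increasing and concave, uniqueness can be derived from order arguments; see [4] and its references. Without such structure the main tool is the contraction principle. Hintermüller and Rautenberg applied it to elliptic problems in [9], and to parabolic problems of obstacle and gradient type in [10]. Their bound has rank one, $\Phi(u)=\Gamma(u)\phi$, and the solution is unique if the forcing term or the Lipschitz constant of $\Gamma$ is small. Rodrigues and Santos developed this method further for constraints on derivatives [14, §3.5] and for thick fluids [15]. For a general variation of the bound, the estimates in [11], [15] are Hölder estimates with exponent $1/2$, which give no contraction. The extension to $\Phi(u)=\sum_i\Gamma_i(u)\phi_i$ is raised as a problem in [10, §6].

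We consider the part of this problem that has no elliptic counterpart, in which the profiles $\phi_i$ differ only in their dependence on time. At each instant the constraint set is then still a dilation of one set $K$. The simplest case is

$$\Phi(u)(t)=1+\Gamma(u)h(t),\qquad \Gamma\ge0,\quad h\ge0. \tag{1}$$

The two types of constraint, which satisfy the same theorem in rank one, now behave differently. Put $p=1$ for a spatially constant gradient bound and $p=2$ for a flat upper obstacle. Let $L_\Gamma$ be the Lipschitz constant of $\Gamma$ on $L^2(0,T;H^1_0(\Omega))$. For the heat operator, $N\geq 2$, and continuous $h$ supported in a fixed compact subinterval of $(0,T)$, we prove that

$$L_\Gamma\,|f|_{L^2(0,T;H^{-1})}\operatorname{Var}_p(h)<\text{const}$$

is sufficient for uniqueness and cannot be improved except for the constant. On the Hölder scale, the threshold for $h$ is therefore the exponent $1/2$ for obstacles and the exponent $1$ for gradient bounds. The sufficient condition extends to dilation factors of any rank and to arbitrary bounded measurable obstacles $\phi_1\le0\le\phi_2$.

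Related uses of variation norms are the contraction argument in $W^{1,1}$ of Brokate, Krejčí and Schnabel [3] for rate-independent QVIs, and the Lipschitz estimate in $p$-variation of Falkowski and Słomiński [6] for a finite-dimensional Skorokhod problem. Our sufficient condition for $p=1$ is a direct adaptation of the scaling argument of [9], [10]. To our knowledge, the energy estimate for $p=2$ and both lower bounds are new.

Section 2 fixes the setting. Section 3 contains the Lipschitz estimates and Section 4 the constructions that match them. The results on uniqueness and non-uniqueness are Theorems 5.1 and 5.2. Section 6 discusses their scope.

### 1.1. Notation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain, and let $I=(0,T)$ with $T<\infty$. We set $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ with $|v|_V=|\nabla v|_{L^2}$, $A=-\Delta$, and $\mathscr V=L^2(I;V)$. The pairings on $V'\times V$ and $\mathscr V'\times\mathscr V$ are $\langle\cdot,\cdot\rangle$ and $(\cdot,\cdot)$. For an interval $J$ we put $\mathscr W(J)=L^2(J;V)\cap H^1(J;V')$.

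The set of strictly positive continuous functions on $[0,T]$ is $C_+$. For $h\in C([0,T])$ we write

$$\operatorname{Var}_p(h;J)=\sup_{t_1<\dots<t_n\text{ in }J}\Big(\sum_j|h(t_{j+1})-h(t_j)|^p\Big)^{1/p},\qquad [h]_p=\max\{|h|_\infty,\operatorname{Var}_p(h;[0,T])\}.$$

## 2. Problem formulation

Let $K\subset V$ be closed and convex with $0\in K$. Its normal cone at $v\in K$ is

$$\mathcal N(v)=\{\xi\in V':\langle\xi,\tilde v-v\rangle\le0\ \text{ for all }\tilde v\in K\}.$$

For $a\in C_+$ let $\mathscr K(a)=\{v\in\mathscr V:v(t)\in a(t)K\text{ a.e.}\}$. Given $f\in\mathscr V'$ and $\Phi:\mathscr V\to C_+$, we use the weak formulation of [10].

**Problem (wP).** Find $u\in\mathscr K(\Phi(u))$ such that

$$(v'+Au-f,v-u)\ge0\qquad\text{for all }v\in\mathscr K(\Phi(u))\cap\mathscr W(I)\text{ with }v(0)=0.$$

### 2.1. The constraint sets

For $\phi_1,\phi_2\in L^\infty(\Omega)$ with $\phi_1\le0\le\phi_2$, let

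$$K_{\rm grad}=\{v\in V:|\nabla v|\le1\text{ a.e.}\},\qquad K_{\rm obs}=\{v\in V:\phi_1\le v\le\phi_2\text{ a.e.}\}.$$

The lower bounds concern two cases, each with its own exponent:

- **(G)** $K=K_{\rm grad}$ and $p=1$.
- **(O)** $K=K_{\rm obs}$ with $\phi_2\equiv1$, and $p=2$.

### 2.2. The solution map

We call $z$ a *strong solution* for the data $(f,a)$ if $z\in\mathscr K(a)\cap\mathscr W(I)$, $z(0)=0$, and $\xi:=f-z'-Az\in\mathcal N(z/a)$ a.e. The next result is of a known type, see [11], [15]. We include a proof for the present setting.

**Proposition 2.1.** *For $f\in\mathscr V'$ and $a\in C_+$, Problem (wP) with $\Phi\equiv a$ has a unique solution $z=S(f,a)$, which coincides with the strong solution if there is one. It satisfies $z\in C([0,T];H)$ and $|z|_{\mathscr V}\le|f|_{\mathscr V'}$. The map $S:\mathscr V'\times C_+\to\mathscr V$ is continuous, and $S(f,a_1)=S(f,a_2)$ on $(0,t)$ if $a_1=a_2$ there. If $J\subset I$ is an interval, $v\in\mathscr W(J)$, and $v(t)\in a(t)K$ a.e. in $J$, then*

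$$\tfrac12\tfrac{d}{dt}|z-v|_H^2\le\langle f-v'-Az,z-v\rangle \tag{2}$$

*in the sense of distributions on $J$.*

*If $f\in L^2(I;H)$ and $a$ is Lipschitz, then $z$ is a strong solution and $z\in H^1(I;H)\cap L^\infty(I;V)$.*

*Proof.* Let $\mathcal E=\frac12|\cdot|_V^2$ on $K$ and $\mathcal E=\infty$ on $H\setminus K$. By [2, Theorem 3.6], for $g\in L^2(I;H)$ the problem $y'+\partial\mathcal E(y)\ni g$, $y(0)=0$, has a unique solution $y\in H^1(I;H)$, and $\mathcal E(y)$ is bounded. The map $g\mapsto y$ is nonexpansive from $L^1(0,t;H)$ to $C([0,t];H)$. For $f\in L^2(I;H)$ and Lipschitz $a$, Picard iteration therefore solves the problem with $g=(f-a'y)/a$. Then $z=ay$ is a strong solution with the stated regularity.

Every strong solution satisfies (2), and hence (wP). Since $\langle\xi,z\rangle\ge0$, it also satisfies

$$|z|_{\mathscr V}\le|f|_{\mathscr V'},\qquad |z(t)|_H^2\le\tfrac12|f|_{\mathscr V'}^2,\qquad(\xi,z)\le\tfrac14|f|_{\mathscr V'}^2. \tag{3}$$

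Moreover, $\langle\xi,v-z\rangle\le\delta\langle\xi,z\rangle$ for $v\in(1+\delta)a(t)K$. Thus, if $a_1/a_2$ and $a_2/a_1$ are at most $1+\delta$ on $(0,t)$, two strong solutions satisfy

$$|(z_1-z_2)(t)|_H^2+\int_0^t|z_1-z_2|_V^2\le|f_1-f_2|_{\mathscr V'}^2+\tfrac\delta2\big(|f_1|_{\mathscr V'}^2+|f_2|_{\mathscr V'}^2\big).$$

For general data, take $f_n\in L^2(I;H)$ with $f_n\to f$, and Lipschitz $a_n\to a$ uniformly. The strong solutions $z_n$ converge in $\mathscr V\cap C([0,T];H)$ to some $z\in\mathscr K(a)$, which does not depend on the approximation. The last estimate passes to the limit. Choosing $a_n\ge a$ shows that $z$ satisfies (2), and hence (wP).

Let $\tilde z$ be any solution of (wP). Choose $a_n\le a\le(1+\delta_n)a_n$ with $\delta_n\to0$, and test with $z_n$. This gives

$$|z_n-\tilde z|_{\mathscr V}^2\le(f_n-f,z_n-\tilde z)+\tfrac{\delta_n}4|f_n|_{\mathscr V'}^2\to0,$$

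so $\tilde z=z$. □

The solutions of (wP) are thus the fixed points of $u\mapsto S(f,\Phi(u))$.

## 3. Conditions for contractivity

**Theorem 3.1.** *Let $f\in\mathscr V'$ and $a_1,a_2\in C_+$. The estimate*

$$|S(f,a_2)-S(f,a_1)|_{\mathscr V}\le C_p\,|f|_{\mathscr V'}\,[\log(a_2/a_1)]_p$$

*holds in each of the following cases:*

*(i) $K$ is any closed convex set containing $0$, $p=1$, and $C_1=3$.*

*(ii) $K=K_{\rm obs}$, $p=2$, and $C_2=18$.*

For (ii) we replace the squared difference of the two solutions by a convex function of the pair that decreases in time. It is built from the superadditive function $\operatorname{Var}_2^2$, a standard device in rough path theory [7], and from Moreau's envelope [12].

**Lemma 3.2.** *Let $h\in C([0,T])$ with $[h]_2\le1/6$. There is $E:[0,T]\times\mathbb R^2\to[0,\infty)$ that is nonincreasing in $t$, is even and $C^1$ in $Y\in\mathbb R^2$, vanishes at $Y=0$, and satisfies*

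$$\begin{aligned}(\nabla E(t,Y)-\nabla E(t,Z))\cdot(Y-Z)&\ge\tfrac13|Y-Z|^2,\\ |\nabla E(t,Y)-\nabla E(t,Z)|&\le|Y-Z|.\end{aligned} \tag{4}$$

*In addition, there is $\lambda(t)>0$ such that*

$$\nabla E\big(t,(r,h(t)r)\big)=(\lambda(t)r,0)\qquad\text{for all }r\in\mathbb R. \tag{5}$$

*Proof.* Put $m(t)=1+36\operatorname{Var}_2(h;[t,T])^2\in[1,2]$ and $g=(1+m)h$, so that $|g|\le1/2$. For $s\ge t$ we have $36|h(t)-h(s)|^2\le m(t)-m(s)\le1$. Hence

$$|g(t)-g(s)|\le3|h(t)-h(s)|+\tfrac16(m(t)-m(s))\le\sqrt{m(t)-m(s)}. \tag{6}$$

Define

$$Q_s(P)=\tfrac12(P_2-g(s)P_1)^2+\tfrac12m(s)P_1^2,\qquad F_t=\sup_{s\in[t,T]}Q_s,$$

$$E(t,Y)=\min_{P\in\mathbb R^2}\big\{F_t(P)+\tfrac12|Y-P|^2\big\}.$$

Clearly $E$ is nonnegative, even, nonincreasing in $t$, and zero at the origin. By [12], $E(t,\cdot)$ has a $1$-Lipschitz gradient. Moreover, each $Y$ has the form $P+G$ with $G\in\partial F_t(P)$, and for any such decomposition $\nabla E(t,Y)=G$.

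The Hessians of the $Q_s$ are at least $\frac12\mathrm{Id}$. The differences of two such pairs therefore satisfy $\delta G\cdot\delta P\ge\frac12|\delta P|^2$, and in particular $|\delta G|\ge\frac12|\delta P|$. Consequently

$$3\,\delta G\cdot(\delta P+\delta G)-|\delta P+\delta G|^2=\delta G\cdot\delta P+2|\delta G|^2-|\delta P|^2\ge0,$$

which proves (4).

By (6), the supremum defining $F_t$ at $P=(r,g(t)r)$ is attained at $s=t$. Hence $G=\nabla Q_t(P)=(m(t)r,0)$ belongs to $\partial F_t(P)$. Since $P+G=(1+m(t))(r,h(t)r)$, we obtain (5) with $\lambda=m/(1+m)$. □

*Proof of Theorem 3.1.* Piecewise affine interpolation does not increase $[\cdot]_p$. Indeed, by convexity, each point of a partition can be moved to a node or merged with a neighbour without decreasing the sum. We interpolate $\log a_1$ and $\log a_2$ on common grids and use the continuity of $S$. Thus we may assume that $a_1,a_2$ are Lipschitz and $f\in L^2(I;H)$.

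Put $\rho=a_2/a_1$. It suffices to prove the estimate with $[\rho-1]_p$ in place of $[\log\rho]_p$, under the assumption $0<[\rho-1]_p\le1/18$. We can then apply it to consecutive members of the chain $a_1\rho^{i/n}$, $0\le i\le n$, and let $n\to\infty$ in

$$n[\rho^{1/n}-1]_p\le e^{|\log\rho|_\infty/n}[\log\rho]_p.$$

Write $u_i=S(f,a_i)$ and $\xi_i=f-u_i'-Au_i$.

(i) The function $y=u_2-\rho u_1$ satisfies $\langle\xi_1,y\rangle\le0\le\langle\xi_2,y\rangle$. Hence

$$\tfrac12\tfrac d{dt}|y|_H^2+|y|_V^2\le\langle(1-\rho)f-\rho'u_1,y\rangle.$$

Let $X^2=\sup_t\big(\frac12|y(t)|_H^2+\int_0^t|y|_V^2\big)$. By (3), $X^2\le2[\rho-1]_1|f|_{\mathscr V'}X$. The claim follows from $u_2-u_1=y+(\rho-1)u_1$.

(ii) Write $\rho=1+\varepsilon h$ with $\varepsilon=6[\rho-1]_2\le1/3$, and take $E$ from Lemma 3.2. For fixed $t$ and $r_1,r_2\in\mathbb R$, define

$$G_1(r_1,r_2)=\partial_1E-\varepsilon^{-1}\partial_2E,\qquad G_2(r_1,r_2)=\varepsilon^{-1}\partial_2E,$$

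where the derivatives are evaluated at

$$\big(r_1,(r_2-r_1)/\varepsilon\big)=(r_1,hr_1)+(0,\delta),\qquad\delta=(r_2-\rho r_1)/\varepsilon.$$

By (4) and (5), $\partial_2E$ has the sign of $\delta$, $|\partial_2E|\ge|\delta|/3$, and $|\partial_1E-\lambda r_1|\le|\delta|$. Therefore

$$G_1\ge0\ \text{ if }r_1\ge0\text{ and }r_2\le\rho r_1,\qquad G_2\ge0\ \text{ if }r_2\ge\rho r_1. \tag{7}$$

The $G_i$ are odd and Lipschitz. Choose $\tau>0$ so small that $r_i-\tau G_i$ is nondecreasing in $r_i$, and put $v_i=u_i-\tau G_i(u_1,u_2)\in V$. Since $u_2\le\rho a_1\phi_2$, (7) gives

$$v_1\le a_1\phi_2-\tau G_1(a_1\phi_2,u_2)\le a_1\phi_2.$$

In the same way $v_2\le a_2\phi_2$, and oddness gives $v_i\ge a_i\phi_1$. Thus $v_i\in a_iK$, and so $\langle\xi_i,G_i(u_1,u_2)\rangle\ge0$.

Set $Y=(u_1,(u_2-u_1)/\varepsilon)$ and $Z=\nabla E(t,Y)$. Adding the two inequalities yields

$$\sum_{i=1}^2\langle Y_i'+AY_i,Z_i\rangle\le\langle f,Z_1\rangle.$$

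Applying (4) to spatial difference quotients gives $\sum_i\langle AY_i,Z_i\rangle\ge\frac13|Y|_{V^2}^2$ and $|Z|_{V^2}\le|Y|_{V^2}$.

Let $e(t)=\int_\Omega E(t,Y(t))\,dx$. For $s>t$,

$$e(s)-e(t)\le\int_\Omega\big(E(t,Y(s))-E(t,Y(t))\big)\,dx.$$

Since $Y\in H^1(I;H\times H)$, the function $e$ is the sum of an absolutely continuous function and a nonincreasing one, and $e'\le\sum_i\langle Y_i',Z_i\rangle$ a.e. Hence

$$0\le e(T)-e(0)\le\int_Ie'\le|f|_{\mathscr V'}|Y|_{\mathscr V^2}-\tfrac13|Y|_{\mathscr V^2}^2.$$

It follows that $|u_2-u_1|_{\mathscr V}\le3\varepsilon|f|_{\mathscr V'}=18[\rho-1]_2|f|_{\mathscr V'}$. □

**Corollary 3.3.** *In either case of Theorem 3.1, suppose that*

$$[\log\Phi(v)-\log\Phi(\tilde v)]_p\le L|v-\tilde v|_{\mathscr V}\quad\text{for all }v,\tilde v\in\mathscr V,\qquad C_pL|f|_{\mathscr V'}<1.$$

*Then (wP) has exactly one solution, and the iteration $u_{n+1}=S(f,\Phi(u_n))$ converges to it linearly. For (1) with $[h]_p<\infty$, one may take $L=L_\Gamma[h]_p$.*

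*Proof.* Apply Banach's fixed point theorem. For the last assertion, note that for $s,\tilde s\ge0$ the function $y\mapsto\log(1+sy)-\log(1+\tilde sy)$ vanishes at $0$ and is $|s-\tilde s|$-Lipschitz on $[0,\infty)$. □

## 4. Lower bounds for the Lipschitz constant

From now on we are in case (G) or (O), and $h\ge0$ is continuous. Define

$$w_s=\frac{S(f,1+sh)-S(f,1)}s,\qquad\Lambda(f,h)=\sup_{s>0}|w_s|_{\mathscr V}.$$

The function $\Lambda(\cdot,h)$ is lower semicontinuous on $\mathscr V'$.

Fix $q\in C^1(\mathbb R)$ with $|q|\le2$, $q(y)=y$ on $[-1,1]$, and $0<q'<1$ elsewhere. Put

$$R=3+3\sqrt N,\qquad D(x)=(R-|x|)^+,\qquad\mathcal Tv=\max(-D,\min(v,D)),\qquad u^\sharp=\mathcal T(q(x_1)).$$

Note that $D\ge3$ on $[-3,3]^N$. We call $u^*\in K$ *regular* if the following holds:

- in case (G), $u^*=r\,u^\sharp((\cdot-x_0)/r)$ on some ball $B_{rR}(x_0)\Subset\Omega$;
- in case (O), $u^*=1$ on some ball.

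We say that $f$ *rests at $u^*$* on an open interval $J_0\subset I$ if $S(f,1)$ is a strong solution, and $S(f,1)=u^*$ and $f=Au^*$ on $J_0$.

**Lemma 4.1.** *For each $t_0\in I$, the forcing terms that rest at a regular element on some neighbourhood of $t_0$ are dense in $\mathscr V'$.*

*Proof.* Elements with compact support are dense in $K$. In case (G), approximate $v$ by $\operatorname{sign}(v)(|v|-\varepsilon)^+$. In case (O), truncate $v$ at $\pm|v_n|$, where $v_n\in C_c^\infty(\Omega)$ and $v_n\to v$ in $V$.

An element with compact support becomes regular after adding, outside its support, a function of arbitrarily small $V$-norm. In case (G) take $r$ small. In case (O) use that points have zero capacity for $N\ge2$. So the regular elements are dense in $K$.

It remains to approximate a given $f_0\in L^2(I;H)$. Let $u_0=S(f_0,1)$. By Proposition 2.1 and weak continuity, $u_0(t)$ lies in a bounded subset of $K$ for all $t$. Choose a regular $u^*$ with $|u^*-u_0(t_0)|_V\le\varepsilon$.

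On $J_\varepsilon=(t_0-2\varepsilon,t_0+2\varepsilon)$, let $u$ equal $u^*$ on the middle half and interpolate affinely to the values of $u_0$ at the endpoints. Put $f=u'+Au$ on $J_\varepsilon$ and $f=f_0$ elsewhere. Then $f$ rests at $u^*$ near $t_0$, and

$$|f-f_0|_{\mathscr V'}^2\le C\varepsilon+C\int_{J_\varepsilon}\big(|u_0'|_H^2+|f_0|_H^2\big)\to0.\qquad\square$$

**Theorem 4.2.** *In case (G) or (O), let $f_0$ rest at a regular $u^*$ on $J_0$, and let $J\subset J_0$ be a compact interval. There is $c>0$ such that every continuous $h\ge0$ satisfies*

$$\limsup_{f\to f_0\text{ in }\mathscr V'}\Lambda(f,h)\ge c\operatorname{Var}_p(h;J).$$

The proof occupies the rest of this section. We assume that $\Lambda(f,h)\le\Lambda<\infty$ for all $f$ near $f_0$, and we show that $\operatorname{Var}_p(h;J)\le C\Lambda$.

Fix times $t_1<\dots<t_n$ in $J$ and write $h_j=h(t_j)$. Fix also a compact interval $J_1\subset J_0$ whose interior contains $J$, and $\lambda\in C_c^\infty(J_0;[0,1])$ with $\lambda=1$ on $J_1$. Constants denoted by a plain $C$ do not depend on $h$, $n$, the $t_j$, or the parameters introduced below.

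We shall choose $u\in\mathscr W(J_0)$ with values in $K$ and equal to $u^*$ near the endpoints, together with $\xi\in L^2(J_0;H)$ such that $\xi\in\mathcal N(u)$. We then set

$$f=u'+Au+\xi\ \text{ on }J_0,\qquad f=f_0\ \text{ elsewhere}, \tag{8}$$

so that $S(f,1)=u$ on $J_0$. On a subinterval where $\Theta\in\mathscr W$ and $u+s\Theta\in(1+sh)K$, inequality (2) becomes

$$\tfrac12\tfrac d{dt}|w_s-\Theta|_H^2\le\langle\xi/s-\Theta'-Aw_s,\;w_s-\Theta\rangle. \tag{9}$$

Since $u+sw_s\in(1+sh)K$, we also have

$$\langle\zeta,w_s\rangle\le h\langle\zeta,u\rangle\qquad\text{for all }\zeta\in\mathcal N(u). \tag{10}$$

### 4.1. The obstacle case

Near each $t_j$ we let $u$ touch the obstacle on a fine array of stripes. This resets $w_s$ to $h_j$, at an energy cost of order $|h_j-h_{j-1}|^2$.

Let $\varphi\ge0$ be smooth, with integral one and with support in a ball where $u^*=1$. Let $\pi_1,\pi_2\ge0$ be smooth $1$-periodic functions with mean one and disjoint supports. For small $d>0$ put $\varphi_i=\varphi\,\pi_i(x_1/d)$. Since $\pi_i-1$ has a periodic primitive,

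$$|\varphi_i|_V\le C/d,\qquad|\varphi_i-\varphi|_{V'}\le Cd,\qquad\int_\Omega\varphi_i\to1\ \text{ as }d\to0. \tag{11}$$

With $I_j=[t_j,t_j+d^2]$ and $I_*=\bigcup_jI_j$, define

$$u=u^*-d^2\lambda(t)\big(\varphi_2+\operatorname{dist}(t,I_*)\varphi\big),\qquad\xi=d^2\,1_{I_*}(t)\,\varphi_1.$$

For small $d$ we have $u\in K$. Also $\xi\in\mathcal N(u)$, because $u=1$ wherever $\xi>0$. The forcing term (8) tends to $f_0$ as $d\to0$. For fixed small $d$, therefore, $w_s\rightharpoonup w$ in $\mathscr V$ along a sequence $s\to0$, with $|w|_{\mathscr V}\le\Lambda$. Put $b=\langle w,\varphi\rangle$ and $b_i=\langle w,\varphi_i\rangle$.

Suppose that $\psi\in V$ satisfies $u+\psi\in K$ and $\langle\xi,\psi\rangle=0$ on an interval. Take $\Theta=\psi/s$ in (9), multiply by $s$, and use (10). Since $s|w_s|_H^2\to0$ in $L^1(I)$, we obtain in the limit

$$-\tfrac d{dt}\langle w,\psi\rangle-\langle Aw,\psi\rangle\le h\langle\xi,u\rangle.$$

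We apply this with $\psi=\pm d^2\varphi_2$ on $J_1$, and with small multiples of $\pm\varphi$ on compact subintervals of $J_1\setminus I_*$. It follows that $b_2$ and $b$ have absolutely continuous representatives on the respective intervals, and

$$|b_2'|\le\frac Cd|w|_V+C|h|_\infty\ \text{ on }J_1,\qquad|b'|\le C|w|_V\ \text{ on }J_1\setminus I_*. \tag{12}$$

On $I_j$ take $\Theta=c_ju$ with $c_j=\min_{I_j}h$. Multiplying (9) by $s$ and passing to the limit gives $\langle\xi,w-c_ju\rangle\ge0$. Together with (10), this yields

$$c_j\int_\Omega\varphi_1\le b_1\le h\int_\Omega\varphi_1\quad\text{a.e. on }I_j. \tag{13}$$

Let $e_j^2=\int_{t_j-d^2}^{t_j+2d^2}|w|_V^2$. For small $d$ these intervals are disjoint, so $\sum_je_j^2\le\Lambda^2$. In the three thirds of the $j$-th interval choose times $\tau_j^-,\tau_j,\tau_j^+$, outside the exceptional null sets, at which $|w|_V\le e_j/d$.

At these times $|b-b_i|\le Ce_j$ by (11). By (12), $b_2$ varies between them by at most $Ce_j+o(1)$ as $d\to0$. By (13), $b_1(\tau_j)=h_j+o(1)$. Hence $|b(\tau_j^\pm)-h_j|\le Ce_j+o(1)$. The second inequality in (12) now gives

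$$|h_{j+1}-h_j|\le C(e_j+e_{j+1})+C\int_{t_j}^{t_{j+1}}|w|_V+o(1).$$

Squaring, summing and letting $d\to0$, we obtain $\sum_j|h_{j+1}-h_j|^2\le C\Lambda^2$. This proves Theorem 4.2 in case (O). □

### 4.2. The gradient case

To reach the full variation, the increments of $h$ must accumulate without loss. Near each $t_j$ we shall reverse the sign of one component of $w_s-h_ju^*$. This is done by turning a pattern through almost $180^\circ$ in each member of a stack of thin rectangles. Because the rectangles are thin, the level lines of the pattern stay nearly parallel to the $x_1$-axis, and a small change of $u$ is enough to steer them. As in the theory of transport rays [5], normal vectors are constructed on segments along which $u$ has slope one.

The substitution $u\mapsto r^{-1}u(r^2t,x_0+rx)$ preserves the form of the problem and the variation of $h$, and it multiplies the norms by fixed constants. We may therefore assume that $u^*=u^\sharp$ on $B_R(0)\Subset\Omega$.

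**Lemma 4.3.** *There is $\varphi\in C_c^\infty(\Omega)$ with $|\varphi|_H=1$ and $\langle u^*,\varphi\rangle>0$ such that the following holds. For $\eta,d\in(0,\frac12)$ there are $U_\theta\in K$, $\psi_\theta\in C_c^1(\Omega)$ and $\xi_\theta,r_\theta\in H$, indexed by $\theta\in[\eta,\pi-\eta]$, with these properties.*

*(a) As maps into $H$, $U_\theta$ and $\psi_\theta$ are Lipschitz in $\theta$, and $\xi_\theta$ and $r_\theta$ are measurable. Moreover,*

$$|U_\theta-u^*|_H+|\partial_\theta U_\theta|_H\le C_\eta d^2,\qquad|\nabla\psi_\theta|\le C_\eta/d,$$

$$|\xi_\theta|_H+|\partial_\theta\psi_\theta|_H\le C,\qquad|r_\theta|_H\le C\sqrt\eta.$$

*(b) $|\psi_\eta-\varphi|_H+|\psi_{\pi-\eta}+\varphi|_H\to0$ as $(\eta,d)\to(0,0)$.*

*(c) For fixed $\eta$ and $d$, $|\nabla(U_\theta+\delta\psi_\theta)|\le1+o(|\delta|)$ as $\delta\to0$, uniformly in $\theta$ and a.e. $x$.*

*(d) For $|\mu|\le1$, the function $\zeta=\xi_\theta+\mu(\partial_\theta\psi_\theta-r_\theta)$ belongs to $\mathcal N(U_\theta)$, and $\langle\zeta,\psi_\theta\rangle=0$.*

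*Proof.* Write $x=(x_1,x_2,x'')$, where $x''$ is absent if $N=2$. Let $\varphi=F(x_1)\chi(x_2,x'')$, normalized in $H$. Here $F\in C_c^\infty(-1,1)$ is odd with $\int yF(y)\,dy>0$, and $\chi\in C_c^\infty((-1,1)^{N-1})$ is nonnegative and nonzero. Since $u^*=x_1$ on the support of $\varphi$, we have $\langle u^*,\varphi\rangle>0$.

*The pattern in a square.* Let $Q=[-1,1]^2$, $e_\theta=(\cos\theta,\sin\theta)$ and $n_\theta=(\sin\theta,-\cos\theta)$. For $X\in\mathbb R^2$ put

$$\sigma(\theta,X)=\tfrac12\big|\{Y\in Q:e_\theta\cdot Y<e_\theta\cdot X\}\big|-1.$$

This function is continuous, and on $Q$ it satisfies $\sigma(0,X)=X_1=-\sigma(\pi,X)$. Where $|\sigma|<1$, the line $X+\mathbb Rn_\theta$ meets the interior of $Q$. It does so in a chord whose length $\ell$ and midpoint $\bar X$ depend continuously on $(\theta,X)$. Differentiating the area gives

$$\nabla_X\sigma=\tfrac\ell2e_\theta,\qquad\partial_\theta\sigma=-\tfrac\ell2\,n_\theta\cdot(X-\bar X). \tag{14}$$

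As $F$ has compact support in $(-1,1)$, the composition $F(\sigma)$ is $C^1$ everywhere.

*The stack.* For $i\in\mathbb Z$ put $y_i=2(1+\eta)i$ and

$$X^i(x)=\big(x_1,(-1)^i(x_2/d-y_i)\big).$$

Let $g\in C^1(\mathbb R)$ equal $(-1)^i(y-y_i)$ for $|y-y_i|\le1$, and be a parabolic arc on each gap between these intervals. Then $|g|\le2$, and $|g'|<1$ in the gaps. Choose $\beta\in C_c^1((-1-\eta,1+\eta);[0,1])$ with $\beta=1$ on $[-1,1]$. Define $\alpha\in(-\frac\pi2,\frac\pi2)$ by $\tan\alpha=d\cot\theta$, and set

$$U_\theta=\mathcal T\big(\cos\alpha\;q(x_1)-d\sin\alpha\;g(x_2/d)\big)\ \text{ in }B_R(0),\qquad U_\theta=u^*\ \text{ elsewhere},$$

$$\psi_\theta=\sum_i\chi(dy_i,x'')\,\beta(X^i_1)\,\beta(X^i_2)\,F\big(\sigma(\theta,X^i)\big).$$

The argument of $\mathcal T$ is $1$-Lipschitz and bounded by $3$. Hence $U_\theta\in K$, and the truncation has no effect on $[-3,3]^N$. The terms of $\psi_\theta$ have disjoint supports in $(-2,2)^N$.

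The *cells* are the sets $\{X^i\in Q,\ x''\in[-1,1]^{N-2}\}$ with $|dy_i|<1$. Let $C_0=\sqrt2\,|\chi|_\infty|F'|_\infty$. In the interior of the $i$-th cell put

$$\xi_\theta=C_0\,n_\theta\cdot(X^i-\bar X^i),\qquad r_\theta=0.$$

Outside the cells put $\xi_\theta=0$ and $r_\theta=\partial_\theta\psi_\theta$.

*Proof of (a) and (b).* The bounds on $U_\theta$ follow from $|\alpha|+|\partial_\theta\alpha|\le C_\eta d$. The part of the support of $\psi_\theta$, $\partial_\theta\psi_\theta$ or $\varphi$ outside the cells has measure at most $C\eta$. Together with (14), this gives the remaining bounds in (a). On the cells, $\psi_\eta-\varphi$ and $\psi_{\pi-\eta}+\varphi$ tend to zero uniformly, the latter because $F$ is odd. This proves (b).

*Proof of (c).* On $[\eta,\pi-\eta]\times[-2,2]^N$, both $\nabla\psi_\theta$ and

$$\nabla U_\theta=\big(\cos\alpha\;q'(x_1),\,-\sin\alpha\;g'(x_2/d),\,0\big)$$

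are continuous. By compactness, it suffices to show that $\nabla U_\theta\cdot\nabla\psi_\theta=0$ wherever $|\nabla U_\theta|=1$. At such a point $|x_1|\le1$.

If $\alpha\ne0$, then also $X^i\in Q$ for some $i$. On the set $\{X^i\in Q\}$ we have

$$DX^i\,\nabla U_\theta=\Big(\cos\alpha,-\frac{\sin\alpha}d\Big)=\frac{\cos\alpha}{\sin\theta}\,n_\theta. \tag{15}$$

The claim follows from (14) and from $\beta'=0$ on $[-1,1]$. If $\alpha=0$, then $\theta=\pi/2$ and $\nabla U_\theta=(1,0,\dots,0)$. In this case $\sigma$ does not depend on $X_1$, so the claim holds again.

*Proof of (d).* By (15), the chords correspond to segments that foliate each cell, and $U_\theta$ increases with slope one along them. For $v\in K$, the difference $v-U_\theta$ is therefore nonincreasing on each segment. By (14), on each segment

$$\zeta=\big(C_0-\tfrac12\mu\,\ell\,\chi(dy_i,x'')F'(\sigma)\big)\;n_\theta\cdot(X^i-\bar X^i).$$

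The first factor is nonnegative and constant on the segment. The second is increasing with mean zero. Thus $\zeta(v-U_\theta)$ has nonpositive integral over the segment. Also $\zeta\psi_\theta$ has integral zero, since $\psi_\theta$ is constant there. As $\zeta=0$ outside the cells, Fubini's theorem gives (d). □

*Proof of Theorem 4.2 in case (G).* Fix $M\ge1$. We choose $\eta$, then $d$, then $s$ sufficiently small.

*Step 1: the forcing term.* Let $t_j^\pm=t_j\pm2d^3$ and $I_j=[t_j^-,t_j^+]$. On $I_j$ define two continuous functions, affine on each quarter:

- $\theta(t)$ equals $\eta$ on the first quarter, equals $\pi-\eta$ on the last, and is affine on the middle half;
- $\nu(t)$ vanishes at $t_j^\pm$ and equals one on the middle half.

On $I_j$ put

$$u=\nu U_{\theta(t)}+(1-\nu)(1-d^2)u^*,\qquad\xi=sM\theta'\xi_{\theta(t)}.$$

Elsewhere in $J_0$ put $u=(1-d^2\lambda)u^*$ and $\xi=0$. Then $u\in K$. Since $u=U_\theta$ wherever $\theta'\ne0$, (d) gives $\xi\in\mathcal N(u)$.

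By (a), $|u'|_H\le C_\eta/d$ on $I_j$. As $K$ is bounded in $V$, the forcing term (8) satisfies

$$|f-f_0|_{\mathscr V'}^2\le n\big(C_\eta d+Cs^2M^2d^{-3}\big).$$

We may therefore assume that $w:=w_s$ satisfies $|w|_{\mathscr V}\le\Lambda$.

*Step 2: reversal on $I_j$.* We claim that, for $m\in\{0,\pm M\}$,

$$|w(t_j^+)-h_ju^*+m\varphi|_H\le|w(t_j^-)-h_ju^*-m\varphi|_H+1/M. \tag{16}$$

Let $\omega=d+\max_j\operatorname{osc}_{I_j}h$ and $c_j=h_j-2\omega$. Then $\omega\le h-c_j\le3\omega$ on $I_j$. Take $\Theta=c_ju+m\psi_{\theta(t)}$. By (c) and convexity,

$$|\nabla(u+s\Theta)|\le1+sc_j+o(s)\le1+sh$$

for small $s$, so (9) applies. We have

$$\xi/s-\Theta'=\zeta-m\theta'r_\theta-c_ju',\qquad\zeta=\theta'\big(M\xi_\theta-m(\partial_\theta\psi_\theta-r_\theta)\big)\in\mathcal N(u).$$

Put $e=w-\Theta$. By (10), (d) and (a),

$$\langle\zeta,e\rangle\le(h-c_j)\langle\zeta,u\rangle\le CM\omega\theta'.$$

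Also $-\langle Aw,e\rangle\le\frac14|\Theta|_V^2$. Thus (9) gives

$$\tfrac12\tfrac d{dt}|e|_H^2\le CM\omega\theta'+\tfrac14|\Theta|_V^2+|m\theta'r_\theta+c_ju'|_H\,|e|_H.$$

We integrate using (a) and $|I_j|=4d^3$. With $C'$ depending on $\eta$, $M$ and $|h|_\infty$, the result is

$$|e(t_j^+)|_H\le|e(t_j^-)|_H+(CM\omega+C'd)^{1/2}+CM\sqrt\eta+C'd^2.$$

By (b), $\Theta(t_j^\mp)\to h_ju^*\pm m\varphi$ in $H$ as $(\eta,d)\to(0,0)$. Choosing first $\eta$ and then $d$ small proves (16).

*Step 3: the remaining times.* On $J_1\setminus\bigcup_jI_j$ we have $|\nabla u|\le1-d^2$ and $\xi=0$. For small $s$, (9) therefore applies with $\Theta=m\varphi$, $m\in\{0,\pm M\}$:

$$\tfrac12\tfrac d{dt}|w-m\varphi|_H^2\le m\langle Aw,\varphi\rangle. \tag{17}$$

By averaging over two fixed subintervals of $J_1$, one on each side of $J$, we find times $t_0^+<t_1^-$ and $t_{n+1}^->t_n^+$ at which $|w|_H\le C\Lambda$. Using (16) and (17) with $m=0$, we see that all the values $|w(t_j^\pm)|_H$ are at most $C\Lambda+n(2|h|_\infty|u^*|_H+1)$. This bound does not depend on $M$.

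Put $b_j^\pm=\langle w(t_j^\pm),\varphi\rangle$. Now take $m=\pm M$, square (16), and integrate (17). The terms $M^2$ cancel, and division by $2M$ yields

$$b_j^++b_j^-=2h_j\langle u^*,\varphi\rangle+O(1/M)\qquad(1\le j\le n),$$

$$|b_{j+1}^--b_j^+|\le|\varphi|_V\int_{t_j^+}^{t_{j+1}^-}|w|_V+O(1/M)\qquad(0\le j\le n).$$

The implied constants do not depend on $M$, $\eta$, $d$ or $s$. We insert these relations in the identity

$$\sum_{j=1}^n(-1)^j(b_j^++b_j^-)=\sum_{j=0}^n(-1)^j(b_j^+-b_{j+1}^-)-b_0^++(-1)^nb_{n+1}^-$$

and let $M\to\infty$. This gives $\big|\sum_j(-1)^jh(t_j)\big|\le C\Lambda$ for all $t_1<\dots<t_n$ in $J$.

For any partition, the sum of the positive increments of $h$ becomes such an alternating sum once adjacent increments are merged. The same holds for the negative increments. Hence $\operatorname{Var}_1(h;J)\le2C\Lambda$. □

## 5. Uniqueness and non-uniqueness

Let $\kappa(h)$ be the supremum of all $\kappa\ge0$ with the following property: Problem (wP) with the bound (1) has exactly one solution whenever $f\in\mathscr V'$, $\Gamma:\mathscr V\to[0,\infty)$ is Lipschitz, and $L_\Gamma|f|_{\mathscr V'}<\kappa$.

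**Theorem 5.1.** *Consider case (G) or (O), and let $J\subset I$ be a compact interval. There is a constant $C$ such that every continuous $h\ge0$, $h\not\equiv0$, that vanishes outside $J$ satisfies*

$$\frac1{18\,[h]_p}\le\kappa(h)\le\frac C{[h]_p}.$$

*In particular, $\kappa(h)>0$ if and only if $h$ has finite $p$-variation. The same bounds hold if only forcing terms in $C_c^\infty(I\times\Omega)$ are admitted.*

*Proof.* The first inequality is Corollary 3.3.

For the second, choose a regular $u^*$ and $\lambda_0\in C_c^\infty(I;[0,1])$ equal to one near $J$. Then $f_0=\lambda_0'u^*+\lambda_0Au^*$ rests at $u^*$ on a neighbourhood of $J$. Since $h$ vanishes at the endpoints of $J$, we have $[h]_p=\operatorname{Var}_p(h;J)$.

Let $0<\Lambda<c[h]_p$, with $c$ from Theorem 4.2. That theorem and the continuity of $S$ provide $f\in C_c^\infty(I\times\Omega)$ and $s>0$ such that $|f|_{\mathscr V'}\le|f_0|_{\mathscr V'}+1$ and $|w_s|_{\mathscr V}>\Lambda$. The functional

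$$\Gamma(v)=|v-S(f,1)|_{\mathscr V}\,/\,|w_s|_{\mathscr V}$$

takes the value $0$ at $S(f,1)$ and the value $s$ at $S(f,1+sh)$. These two distinct functions therefore both solve (wP). Since $L_\Gamma<1/\Lambda$, we obtain $\kappa(h)\le(|f_0|_{\mathscr V'}+1)/\Lambda$. Let $\Lambda\uparrow c[h]_p$. □

When the variation is infinite, the forcing term and the functional can be kept fixed while the coupling tends to zero. The functional can also be taken of the kind used in [10, Examples 3.4 and 3.5].

**Theorem 5.2.** *Consider case (G) or (O). Let $h\ge0$ be continuous with compact support in $I$, and suppose that $[h]_p=\infty$. Then for every $f$ in a dense $G_\delta$ subset of $\mathscr V'$ there is $\Psi\in\mathscr V'$ such that (wP) with*

$$\Phi(v)=1+k\,|(\Psi,v)|\,h$$

*has at least two solutions for every $k>0$.*

*Proof.* The $p$-variation is subadditive over adjacent intervals. By bisection, there is $t_0\in I$ such that $h$ has infinite $p$-variation on every neighbourhood of $t_0$. By Lemma 4.1 and Theorem 4.2, each of the open sets $\{f:\Lambda(f,h)>n\}$, $n\in\mathbb N$, is dense.

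Choose $t_*>0$ with $h=0$ on $(0,t_*)$. The set of $f$ for which $S(f,1)$ is not identically zero on $(0,t_*)$ is open. It is dense by Lemma 4.1, because regular elements are nonzero. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$ set. Let $f$ belong to it.

The family $(w_s)_{s>0}$ is unbounded in $\mathscr V$. By the uniform boundedness principle, there is $\Psi\in\mathscr V'$ with $\sup_s|(\Psi,w_s)|=\infty$. Every $w_s$ vanishes on $(0,t_*)$. We may thus alter $\Psi$ on that interval so that $(\Psi,S(f,1))=0$, without changing $(\Psi,w_s)$.

The function $s\mapsto|(\Psi,w_s)|$ is continuous and unbounded on $(0,\infty)$. It tends to zero as $s\to\infty$, because $|w_s|_{\mathscr V}\le2|f|_{\mathscr V'}/s$. Given $k>0$, it therefore takes the value $1/k$ at some $s>0$. For this $s$ we have $w_s\ne0$ and $k|(\Psi,S(f,1+sh))|=s$. Hence $S(f,1)$ and $S(f,1+sh)$ are distinct solutions. □

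**Example 5.3.** Let $h$ consist of $n$ disjoint tents of height one in a fixed compact interval $J\subset I$. Then $[h]_p=(2n)^{1/p}$. The threshold $\kappa(h)$ is thus of order $n^{-1/2}$ in case (O) and of order $n^{-1}$ in case (G). Here $h$ is Lipschitz, so both solutions produced in the proof of Theorem 5.1 are strong solutions.

**Example 5.4.** For $j\ge2$, place consecutive tents of height $j^{-1/p}$ and width $\varepsilon/(j\log^2j)$ in a compact subinterval of $I$, with $\varepsilon>0$ small. Their sum $h$ is Hölder continuous with every exponent below $1/p$ and locally Lipschitz away from one instant. Yet $[h]_p=\infty$, so Theorem 5.2 applies. On the other hand, every function that is Hölder continuous with exponent $1/p$ has finite $p$-variation. In particular, the profile built here for $p=1$ has $\kappa(h)=0$ in case (G) and $\kappa(h)>0$ in case (O).

## 6. Discussion and further research

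For a bound of rank one, the quotient of any two bounds is constant in time. This explains why no variation norm appears in the contraction estimate of [10]. Theorems 5.1 and 5.2 show that a second time profile already requires such a norm. They also show that an abstract theorem covering obstacles and gradient bounds together cannot go beyond bounded variation.

The lower bounds are proved only for the heat operator, in the cases (G) and (O), and for variation accumulated inside $I$. Oscillations that concentrate at $t=0$ or $t=T$ are not covered. In Theorem 5.2, the forcing term and $\Psi$ are only known to lie in $\mathscr V'$, and we do not know whether a fixed smooth forcing term can be used in case (G). The construction of Lemma 4.3 needs two space variables, so the critical exponent for gradient constraints in dimension one is not determined here.

## References

[1] A. Bensoussan and J.-L. Lions. Contrôle impulsionnel et inéquations quasi-variationnelles d'évolution. *C. R. Acad. Sci. Paris*, 276:1333–1338, 1973.

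[2] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[3] M. Brokate, P. Krejčí, and H. Schnabel. On uniqueness in evolution quasivariational inequalities. *J. Convex Anal.*, 11:111–130, 2004.

[4] C. Christof and G. Wachsmuth. Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities. arXiv:2105.05895.

[5] L. C. Evans and W. Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc.*, 137(653), 1999.

[6] A. Falkowski and L. Słomiński. SDEs with constraints driven by processes with bounded $p$-variation. arXiv:1405.3853.

[7] P. K. Friz and N. B. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

[8] M. Gokieli, N. Kenmochi, and M. Niezgódka. Parabolic quasi-variational inequalities (I): semimonotone operator approach. arXiv:2009.14129.

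[9] M. Hintermüller and C. N. Rautenberg. A sequential minimization technique for elliptic quasi-variational inequalities with gradient constraints. *SIAM J. Optim.*, 22(4):1224–1257, 2012.

[10] M. Hintermüller and C. N. Rautenberg. On the uniqueness and numerical approximation of solutions to certain parabolic quasi-variational inequalities. *Port. Math.*, 74(1):1–35, 2017.

[11] F. Miranda, J. F. Rodrigues, and L. Santos. Evolutionary quasi-variational and variational inequalities with constraints on the derivatives. arXiv:1805.06190.

[12] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

[13] L. Prigozhin. On the Bean critical-state model in superconductivity. *European J. Appl. Math.*, 7:237–247, 1996.

[14] J. F. Rodrigues and L. Santos. Variational and quasi-variational inequalities with gradient type constraints. arXiv:1809.02059.

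[15] J. F. Rodrigues and L. Santos. Variational and quasi-variational solutions to thick flows. arXiv:2601.15206.
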